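\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\mcr}{\mu_{cr}}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{How Far Stability Regions of Inverter-Based Microgrids Extend Beyond the Laplacian Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a droop-controlled microgrid with uniform $R/X$ and droop ratios, small-signal stability is decided by comparing the largest eigenvalue of a generalized Laplacian with a two-bus threshold. We determine how far the true stability region can extend beyond this threshold when the ratios are not uniform. We use the unloaded linearized model with line dynamics and a common power filter. The nominal two-bus system is assumed to cross the stability boundary once and to satisfy nondegeneracy conditions, which we verify for a standard parameter set. Suppose that the ratios deviate from their nominal values by at most a factor $e^{\eps}$. As $\eps\to0$, the least number of inverters in a stable microgrid whose Laplacian eigenvalue reaches a given $\mu$ above the threshold is $\exp[(J(\mu)+o(1))/\eps]$, where $J$ is an explicit integral along the two-bus root locus. For any fixed $\eps>0$, the largest eigenvalue compatible with the stability of $v$ inverters is of order exactly $\log^5v$. The upper bounds hold for every topology, and each Laplacian eigenvalue above them forces a pair of unstable modes. If the peak gain of the microgrid is bounded, the upper bound does not depend on $v$.
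\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{rid-forming} inverters with droop control allow a microgrid to run without synchronous machines. The choice of droop gains is limited, however, by oscillatory instabilities that involve the line dynamics. In \cite{nik}, these were traced to \emph{critical clusters} of electrically close inverters.

In \cite{clusters,source}, Gorbunov \emph{et al.} made this notion precise for uniform $R/X$ and droop ratios. Such a microgrid splits into two-bus equivalents, one for each eigenvalue $\mu_i$ of a generalized Laplacian, and an equivalent is unstable when $\mu_i$ exceeds a threshold $\mcr$. In \cite{source}, the same test with a worst-case threshold is used to construct convex regions of gains for non-uniform microgrids. Its authors note that failing the test then no longer implies instability, and that a point-by-point search for the true region is infeasible.

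Later work has concentrated on sufficient conditions. Decentralized certificates with line dynamics are given in \cite{haberle,saba} for uniform $R/X$, and multiplier certificates are developed in \cite{hallinan,sdp}. In \cite{sdp}, conservativeness is estimated by sampling inverter placements until an unstable one is found. Neither a sufficient condition nor an unstable example shows that a \emph{given} microgrid which fails a test is unstable. Thus, it has remained unclear how much larger the true stability region can be, and whether the rest of a network can stabilize a critical cluster. Heterogeneity is known to stabilize other networks \cite{zhang,montanari}.

We answer both questions for the linearized model of \cite{source}, around nominal parameters that are \emph{regular} in the sense of Section~\ref{sec:twobus}. Let $v$ be the number of inverters, and let the ratios deviate from their nominal values by at most a factor $e^\eps$. The contributions are as follows:
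\begin{enumerate}
\item In Section~\ref{sec:outer}, we prove a converse to the Laplacian test for arbitrary topologies. Each $\mu_i$ above $C_\eps\log^5v$ forces a pair of unstable modes. A stable microgrid with peak gain at most $\Gamma$, where $\Gamma\ge3$, has all $\mu_i\le C_\eps(\log\log\Gamma)^5$, whatever its size.
\item In Section~\ref{sec:star}, we show that the order $\log^5v$ is attained, for every $\eps>0$, by parallel inverters of suitably chosen ratings. In particular, some arbitrarily strong unstable clusters can be stabilized by connecting more inverters.
\item For small $\eps$, the two bounds agree in their leading constant. The least size $v_{\min}$ of a stable microgrid with a Laplacian eigenvalue of at least $\mu>\mcr$ satisfies $\eps\log v_{\min}\to J(\mu)$, with $J$ given by \eqref{eq:J}.
\end{enumerate}
Section~\ref{sec:example} verifies regularity at a point inside the parameter range of \cite{source}. The $\log^5v$ law therefore applies to that range.

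The closest mathematical precedent is Kahan's theorem \cite{kahan}: a perturbation of norm $\eps$ moves the ordered eigenvalues of an $n\times n$ Hermitian matrix by $O(\eps\log n)$, and the logarithm is needed; see also \cite{schonhage}. Here the eigenvalue problem is nonlinear, and the extremal perturbations must be realized by physical lines and gains. Our construction is a deformation of a classical example, the compression of a cyclic unitary matrix to a Jordan block \cite{gauwu}.

\section{Modeling Approach}

Consider a connected network with $v\ge2$ inverter buses and any number of virtual (zero-injection) buses. Its incidence matrix is split accordingly as $\nabla=[\nabla_O\ \nabla_Z]$. The positive diagonal matrices $X$ and $\mathcal P$ contain the line reactances and the $R/X$ ratios $\rho_e$. The matrices $M$ and $N$ contain the frequency and voltage droop gains $m_i,n_i>0$. Time is measured in units of $1/\omega_0$, and $T>0$ is the common time constant of the power filters. Linearization at the flat, unloaded operating point gives \cite{source}
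\begin{equation}\label{eq:model}
\begin{gathered}
\dot\theta=\omega,\qquad T\dot\omega=-\omega-M\nabla_O^TI_d,\qquad T\dot V=-V+N\nabla_O^TI_q,\\
\dot I_d=X^{-1}\nabla V_a-\mathcal PI_d+I_q,\qquad
\dot I_q=X^{-1}\nabla\theta_a-\mathcal PI_q-I_d,\qquad
\nabla_Z^TI_d=\nabla_Z^TI_q=0,
\end{gathered}
\end{equation}
where $V_a,\theta_a$ refer to all buses. Fix nominal values $\rho,k>0$. The microgrid has \emph{spread} $\eps>0$ if
\[
|\log(\rho_e/\rho)|\le\eps\ \text{ for all lines},\qquad |\log(m_i/(kn_i))|\le\eps\ \text{ for all inverters}.
\]
The reactances and the sizes of the gains are unrestricted. Let $\mathcal B$ be the Kron reduction of $\nabla^TX^{-1}\nabla$ to the inverter buses. The \emph{generalized Laplacian} $M\mathcal B$ has eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_v$.

\subsection{Current representation of the network dynamics}

Let $\Pi$ be the orthogonal projection onto $\mathcal H=\ker(\nabla_Z^TX^{-1/2})$. Put $\mathcal D=\Pi X^{-1/2}\nabla_O$, so that $\mathcal D^T\mathcal D=\mathcal B$. On $\mathcal H$, define
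\[
A=\mathcal DM\mathcal D^T,\qquad B=k\mathcal DN\mathcal D^T,\qquad P=\Pi\mathcal P\Pi .
\]
The nonzero eigenvalues of $A$ are $\mu_2,\dots,\mu_v$, and
\begin{equation}\label{eq:adm}
A\succeq0,\qquad e^{-\eps}A\preceq B\preceq e^{\eps}A,\qquad \rho e^{-\eps}I\preceq P\preceq\rho e^{\eps}I .
\end{equation}
The currents $\bx=X^{1/2}I_d$ and $\by=X^{1/2}I_q$ lie in $\mathcal H$ and satisfy $\dot\bx=\mathcal DV-P\bx+\by$ and $\dot\by=\mathcal D\theta-P\by-\bx$. With $g=1+Ts$, the characteristic polynomial is thus a constant multiple of $(sg^2)^v\det W(s)$, where
\begin{equation}\label{eq:W}
W(s)=\begin{bmatrix}I+A/(sg)&s+P\\ s+P&-I-B/(kg)\end{bmatrix}.
\end{equation}
We call the microgrid \emph{stable} if all its nonzero eigenvalues have negative real parts. Its \emph{peak gain} is $\sup_{\Re s>0}\|W(s)^{-1}\|$. This is the $H_\infty$ norm from series voltage disturbances, weighted by $X^{-1/2}$, to the currents $(\bx,\by)$.

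\begin{lemma}\label{lem:zero}
Zero is a simple eigenvalue of \eqref{eq:model}, corresponding to a common shift of the angles. There is no other eigenvalue with $\Re s\ge0$ and $|s|\le r_0:=\min\{1/2,1/T\}$.
\end{lemma}
\begin{proof}
At an equilibrium, $\mathcal D^T\bx=0$, $\bx+P\by=\mathcal D\theta$ and $P\bx=(I+B/k)\by$. Hence $\|\bx\|^2+\by^T(I+B/k)\by=0$, so only a constant $\theta$ remains. A generalized eigenvector would require $M\mathcal D^T\bx=-\mathbf 1$, which contradicts $\mathbf 1^T\mathcal D^T=0$.

Now let $(\bx,\by)\in\ker W(s)$, with $0<|s|\le r_0$ and $s$ in the closed first quadrant. Multiplying the two rows by $\bx^*$ and $\by^*$, and conjugating the second, gives
\[
\|\bx\|^2+\|\by\|^2+\frac{\bx^*A\bx}{sg}+\frac{\by^*B\by}{k\bar g}+(s-\bar s)\bx^*\by=0 .
\]
Multiply by $e^{j\pi/4}$ and take real parts. Since $0\le\arg g\le\pi/4$, we get $(2^{-1/2}-|s|)(\|\bx\|^2+\|\by\|^2)\le0$, so $\bx=\by=0$.
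\end{proof}

\subsection{The two-bus equivalent}\label{sec:twobus}

An inverter connected to an infinite bus has the characteristic polynomial
\begin{equation}\label{eq:chi}
\chi(s;a,b,\varrho)=(a+sg)(b+kg)+ksg^2(s+\varrho)^2,
\end{equation}
where $a=m/X$, $b=kn/X$ and $\varrho=R/X$. Write $\chi_\mu(s)=\chi(s;\mu,\mu,\rho)$ and $z=s+\rho$. We call $(T,\rho,k)$ \emph{regular} if (R1) and (R2) below hold.

\smallskip\noindent
(R1) There is exactly one $\mu>0$, denoted by $\mcr$, for which $\chi_\mu$ has imaginary roots. They form one simple conjugate pair, whose real part has a nonzero derivative in $\mu$.
\smallskip

The roots of $\chi_0$ are $0,-1/T,-1/T,-\rho\pm j$, and the first moves left as $\mu$ increases. For large $\mu$, exactly two roots are in the right half-plane, by \eqref{eq:scaled}. No root is positive real. Thus $\chi_\mu$ is Hurwitz for $0<\mu<\mcr$. For $\mu\ge\mcr$, it has exactly one root $\sigma(\mu)$ in the closed first quadrant, and this root is simple and nonreal. With $s=\sigma(\mu)$, define
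\begin{equation}\label{eq:c}
c_1=\frac{\mu g(k-s)}{2[2\mu+g(s+k)]},\qquad
c_2=\frac{2k\rho sg^2z}{2\mu+g(s+k)},\qquad
\eta(\mu)=|\Im c_1|+|\Im c_2| .
\end{equation}
To first order, relative changes $\kappa_1$ of the droop ratio (at fixed $ab$) and $\kappa_2$ of $R/X$ move the root as if $\mu$ were replaced by $\mu+c_1\kappa_1+c_2\kappa_2$. Hence $\eta$ measures how far heterogeneity can move the root off its locus.

\smallskip\noindent
(R2) $\eta(\mu)>0$ for all $\mu\ge\mcr$.
\smallskip

The results are stated in terms of
\begin{equation}\label{eq:J}
J(\mu)=\frac\pi2\int_{\mcr}^{\mu}\frac{d\xi}{\eta(\xi)}\quad(\mu\ge\mcr),\qquad J(\mu)=0\quad(\mu<\mcr).
\end{equation}
From now on, $(T,\rho,k)$ is regular and a tolerance $\delta\in(0,1/10)$ is fixed. Unless stated otherwise, the positive constants $c,C,\eps_0$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $T,\rho,k,\delta$. They may change from line to line. They never depend on the network.

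\section{Decomposition With Non-uniform Parameters}\label{sec:decomp}

A non-uniform microgrid does not split into two-bus equivalents. This section shows that its critical modes are still described by a perturbed symmetric matrix of size $v-1$.

\subsection{Coordinates along the root locus}

Let $U=U_\vartheta=\{\xi:\Re\xi>(1-\vartheta)\mcr,\ |\arg\xi|<\vartheta\}$. The next lemma is proved in Appendix~\ref{app:locus}.

\begin{lemma}\label{lem:locus}
For all sufficiently small $\vartheta$, the following hold, with constants that may depend on $\vartheta$.
\begin{enumerate}
\item $\sigma$ extends to a univalent map of $U$ into the upper half-plane, and $|\sigma(\xi)|\asymp|\xi|^{2/5}$. The functions $\xi^{-2/5}\sigma$, $\xi^{-4/5}c_1$ and $\xi^{-4/5}c_2$ are analytic in $\xi^{-1/5}$ near $[0,\mcr^{-1/5}]$ and bounded on $U$.
\item For $\xi\in U$ and $s=\sigma(\xi)$, put $\tilde\xi=-\xi-g(s+k)$. Then $\chi_\mu(s)=(\mu-\xi)(\mu-\tilde\xi)$, and $|\mu-\tilde\xi|\asymp|\mu|+|\xi|$ for $\mu\in U\cup[0,\infty)$.
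\item If $s\notin\sigma(U)$ lies in the closed first quadrant and $|s|\ge r_0$, then $|\chi_\mu(s)|\ge c(\mu+|s|^{5/2})^2$ for all $\mu\ge0$.
\item As $\mu\to\infty$, $\arg\sigma(\mu)\to\pi/5$ and $\mu^{-4/5}\eta(\mu)\to\frac14(T/k^2)^{1/5}\sin\frac{2\pi}5$. Consequently,
\begin{equation}\label{eq:Jasym}
J(\mu)\sim\frac{10\pi}{\sin(2\pi/5)}\Big(\frac{k^2\mu}{T}\Big)^{1/5}.
\end{equation}
\end{enumerate}
\end{lemma}

We need an analytic substitute for $J$. By (R2) and the Weierstrass theorem, there is a real polynomial $f$ such that the function defined by $\Phi'(\xi)=\xi^{-4/5}f(\xi^{-1/5})$ and $\Phi(\mcr)=0$ satisfies $|\eta\Phi'-1|\le\delta/2$ on $[\mcr,\infty)$. Fix $\vartheta$ so small that Lemma~\ref{lem:locus} also holds for $U_{2\vartheta}$, and that on $U_{2\vartheta}$
\begin{equation}\label{eq:Phi}
\Re\Phi'>0,\qquad |\Phi'(\xi)|\asymp|\xi|^{-4/5},\qquad |\eta\Phi'-1|\le\delta\ \text{ at real points}.
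\end{equation}
This set is convex, so $\Phi$ is univalent. We write $w=x+jy=\Phi(\xi)$ and $\xi=\Xi(w)$. Integration gives, for $\xi,\xi'\in U$,
\begin{equation}\label{eq:lip}
1+|w|\asymp|\xi|^{1/5},\qquad |\Phi(\xi)-\Phi(\xi')|\le C|\xi|^{-4/5}|\xi-\xi'| .
\end{equation}
The second bound uses $|\xi'+t(\xi-\xi')|\ge ct|\xi|$ for $0\le t\le1$. For $\mu\ge\mcr$, we also have
\begin{equation}\label{eq:PhiJ}
(1-\delta)J(\mu)\le\tfrac\pi2\Phi(\mu)\le(1+\delta)J(\mu).
\end{equation}
By Koebe's quarter theorem,
\begin{equation}\label{eq:koebe}
\Phi(U)\supset\{w:|w-x|\le c(1+x)\}\quad\text{for every }x\ge0 .
\end{equation}

\subsection{Reduction to the critical modes}

\begin{lemma}\label{lem:red}
Let real symmetric matrices $A,B,P$ satisfy \eqref{eq:adm} with $\eps\le\eps_0$. There are real symmetric $H\succ0$, $K_1$, $K_2$ of size $\operatorname{rank}A$, with $\|K_l\|\le\eps$, and a matrix function analytic near $\overline U$,
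\begin{equation}\label{eq:F}
F(\xi)=H-\xi+E(\xi),\qquad E(\xi)=c_1(\xi)K_1+c_2(\xi)K_2+O(\eps^2|\xi|^{4/5}),
\end{equation}
with the following properties.
\begin{enumerate}
\item The ordered eigenvalues of $H$ and the ordered nonzero eigenvalues of $A$ agree within a factor $e^{\eps/2}$.
\item $\det F(\xi)$ and $\det W(\sigma(\xi))$ have the same zeros, with multiplicity, and $\|F(\xi)^{-1}\|\le C\|W(\sigma(\xi))^{-1}\|$.
\item Every zero of $\det W$ in the closed first quadrant with $|s|\ge r_0$ lies in $\sigma(U)$.
\end{enumerate}
For arbitrary $\eps$, there is such an $F=H-\xi+E$ on the part of $U$ where $|\xi|>C_\eps$. It satisfies 1), 2) and $\|E\|\le C_\eps|\xi|^{4/5}$, with constants depending on $\eps$.
\end{lemma}

\begin{proof}
The matrices $A$ and $B$ have the same range. On it, let $S=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$, the geometric mean of $A^{-1}$ and $B$ \cite{bhatia}. On the kernel, let $S=I$. Then $B=SAS$. Testing \eqref{eq:adm} on eigenvectors of $S$ gives $S=\exp(-\hat K_1/2)$ with $\|\hat K_1\|\le\eps$. Likewise, $P=\rho\exp\hat K_2$ with $\|\hat K_2\|\le\eps$. Put $\hat H=S^{1/2}AS^{1/2}=S^{-1/2}BS^{-1/2}$, and let $H,K_1,K_2$ be the compressions of $\hat H,\hat K_1,\hat K_2$ to the range of $\hat H$. The minimax principle gives 1).

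Choose $d_1^2=sg$ and $d_2^2=-kg$, analytically in the upper half-plane. Multiplying $W$ on both sides by $\diag(d_1S^{1/2},d_2S^{-1/2})$ gives $I_2\otimes\hat H-G\otimes I+\Delta$, where, with $P'=S^{1/2}PS^{-1/2}$,
\begin{equation}\label{eq:G}
G=-\begin{bmatrix}sg&d_1d_2z\\ d_1d_2z&kg\end{bmatrix},\qquad
\Delta=\begin{bmatrix}sg(S-I)&d_1d_2(P'-\rho)\\ d_1d_2(P'-\rho)^T&kg(S^{-1}-I)\end{bmatrix}.
\end{equation}
We have $\det(\mu-G)=\chi_\mu(s)$. For $s$ bounded away from zero, $\|G\|\le C|s|^{5/2}$ and $\|\Delta\|\le C\eps|s|^2$. For $s$ as in Lemma~\ref{lem:locus}(3), it follows that $\|(\mu-G)^{-1}\|\le C|s|^{-5/2}$ for all $\mu\ge0$. A Neumann series proves 3).

For $s=\sigma(\xi)$, the eigenvalues of $G$ are $\xi$ and $\tilde\xi$. The projection $(G-\tilde\xi)/(\xi-\tilde\xi)$ is bounded, symmetric and of rank one. Since $U_{2\vartheta}$ is simply connected, it equals $oo^T$ for a bounded analytic vector $o$ with $o^To=1$, and
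\begin{equation}\label{eq:o}
o_1^2=\frac{\xi+kg}{\xi-\tilde\xi},\qquad o_2^2=\frac{\xi+sg}{\xi-\tilde\xi},\qquad o_1o_2=-\frac{d_1d_2z}{\xi-\tilde\xi}.
\end{equation}
The change to the basis $o,(-o_2,o_1)^T$ is bounded and has a bounded inverse. It turns the unperturbed matrix into $\diag(\hat H-\xi,\hat H-\tilde\xi)$. Keep the block $H-\xi$. The remaining blocks, $-\xi I$ and $\hat H-\tilde\xi$, have inverses of norm $O(1/|\xi|)$, and this persists after the perturbation. Let $F$ be the Schur complement obtained by eliminating them. Then 2) holds, because $F^{-1}$ is a block of the full inverse. Up to $O(\eps^2|\xi|^{3/5})$, the matrix $E$ is the compression of
\[
o_1^2sg(S-I)+o_2^2kg(S^{-1}-I)+o_1o_2d_1d_2(P'+P'^T-2\rho).
\]
Substituting \eqref{eq:o}, $S^{\pm1}-I=\mp\hat K_1/2+O(\eps^2)$ and $P'-\rho=\rho\hat K_2+O(\eps^2)$ gives \eqref{eq:F}. For arbitrary $\eps$, we have $\|\Delta\|\le C_\eps|\xi|^{4/5}$, so the same elimination works for large $|\xi|$.
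\end{proof}

\section{Outer Bounds on Stability Regions}\label{sec:outer}

In this section, we bound the true stability region of every network from the outside. Eigenvalues are counted with multiplicity.

\begin{theorem}\label{thm:outer}
Let $(T,\rho,k)$ be regular and $\delta>0$. There are $\eps_0,C>0$ such that the following hold for every microgrid \eqref{eq:model} of spread $\eps\le\eps_0$.
\begin{enumerate}
\item If $\mu_v<\mcr-C\eps$, the microgrid is stable.
\item If $r$ of the $\mu_i$ satisfy $J(\mu_i)>(1+\delta)\eps\log v+C\eps$, the microgrid has at least $2r$ eigenvalues with positive real part.
\item If the microgrid is stable with peak gain at most $\Gamma$, where $\Gamma\ge3$, then $J(\mu_v)\le(1+\delta)\eps\log\log\Gamma+C\eps$.
\end{enumerate}
\end{theorem}

Part 1) is a routine perturbation bound, included for comparison. Apart from the values of the constants, parts 2) and 3) do not need a small spread.

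\begin{theorem}\label{thm:any}
Let $(T,\rho,k)$ be regular. For every $\eps>0$, there is $C_\eps$ such that the following hold for every microgrid \eqref{eq:model} of spread $\eps$. If $r$ of the $\mu_i$ exceed $C_\eps\log^5v$, it has at least $2r$ eigenvalues with positive real part. If it is stable with peak gain at most $\Gamma$, where $\Gamma\ge3$, then $\mu_v\le C_\eps(\log\log\Gamma)^5$.
\end{theorem}

In the coordinate $w$, the zeros of $\det F$ are confined to a strip. The next lemma, proved in Appendix~\ref{app:strip}, limits how far they can move along it.

\begin{lemma}\label{lem:strip}
For every $C_0$, there are $L\ge5$ and $C$ with the following property. Let $h>0$ and
\[
\Sigma=\{\Re w\ge x_0-4h,\ |\Im w|\le Lh\}\subset\Phi(U).
\]
Let $F=H-\xi+E(\xi)$ be analytic on $\Xi(\Sigma)$, with $H$ real symmetric of size at most $v$. Suppose that on $\Sigma$
\begin{equation}\label{eq:hyp}
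\|E\|\le C_0h|\xi|^{4/5},\qquad\text{and}\qquad h|\xi|^{4/5}\|F^{-1}\|\le C_0\ \text{ when }|\Im w|\ge h .
\end{equation}
If $\det F$ has fewer than $r$ zeros in $\Xi(\Sigma)$, then $H$ has fewer than $r$ eigenvalues above $\Xi(x_0+\frac{2h}\pi\log\nu+Ch)$. Here $\nu$ may be $v$, or any $\nu\ge1$ such that $h|\xi|^{4/5}\|F^{-1}\|\le e^\nu$ on the segment $\Re w=x_0$, $|\Im w|\le h$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
A zero $\xi\in U$ of $\det F$ lies within $\|E(\xi)\|=O(\eps|\xi|^{4/5})$ of an eigenvalue of $H$. In case 1), $\xi$ is therefore bounded, $\Im\xi=O(\eps)$, and $\mcr-\Re\xi$ exceeds a large multiple of $\eps$. By (R1), $\Re\sigma(\xi)<0$. Lemmas~\ref{lem:zero} and~\ref{lem:red} give stability.

For 2) and 3), take $h=(1+3\delta)\eps$ and $x_0=C_1\eps\ge4h$. Let $w=x+jy\in\Sigma$ with $|y|\ge h$, and put $\mu=\Xi(x)$. Expand $\Xi$ at $x$, and $c_1,c_2$ at $\mu$. By \eqref{eq:Phi} and \eqref{eq:F}, every unit vector $u$ satisfies
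\[
|\Im u^*Fu|\ge\frac{|y|\eta(\mu)}{1+\delta}-\eps\eta(\mu)-CL^2\eps^2\mu^{4/5}\ge\delta\eps\eta(\mu),
\]
once $\eps_0$ is small in terms of $L$. Thus \eqref{eq:hyp} holds with $C_0$ independent of $L$. We fix $L$ from Lemma~\ref{lem:strip}, and then $\eps_0$. By \eqref{eq:koebe}, $\Sigma\subset\Phi(U)$.

By (R1) and Lemma~\ref{lem:locus}, $\Re\sigma(\Xi(x))\ge cx(1+x)$ for $x\ge0$, and $|(\sigma\circ\Xi)'|\le C(1+|w|)$. Hence
\begin{equation}\label{eq:rhp}
\Re\sigma(\Xi(w))\ge(1+x)(cx-C|y|)\quad\text{on }\Sigma .
\end{equation}
This is positive if $C_1$ is large. Each zero of $\det F$ in $\Xi(\Sigma)$ then gives its own conjugate pair of unstable eigenvalues.

Suppose that there are fewer than $2r$ unstable eigenvalues. By Lemmas~\ref{lem:strip} and~\ref{lem:red}(1), fewer than $r$ of the $\mu_i$ exceed $e^{\eps/2}\Xi(x_2)$, where $x_2=\frac{2h}\pi\log v+C\eps$. By \eqref{eq:lip}, $\Phi(e^{\eps/2}\Xi(x_2))\le x_2+C\eps(1+x_2)$. Now \eqref{eq:PhiJ} gives 2), with an absolute multiple of $\delta$ in place of $\delta$. This suffices, since $\delta$ is arbitrary. For 3), take $r=1$ and $\nu=\log(C\Gamma)$, as Lemma~\ref{lem:red}(2) allows.
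\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Taking $\xi'=\Re\xi$ in \eqref{eq:lip} gives $|\Im\xi|\ge c|\xi|^{4/5}|\Im w|$. For a large $h$ depending on $\eps$, we thus have $\|E\|\le\frac12|\Im\xi|$ when $|\Im w|\ge h$, and \eqref{eq:hyp} follows. Choose $x_0$ so large that $\Sigma\subset\Phi(U)$, that $F$ is defined on $\Xi(\Sigma)$, and that \eqref{eq:rhp} is positive. The preceding argument applies, and $\Xi(x)\asymp(1+x)^5$ gives both bounds.
\end{proof}

\section{Stable Microgrids Beyond the Threshold}\label{sec:star}

We now show that the dependence on $v$ in these bounds is attained. A \emph{star} consists of $v$ inverters, each connected by its own line to one virtual bus. We call an inverter together with its line a \emph{branch}.

\begin{theorem}\label{thm:star}
Let $(T,\rho,k)$ be regular and $\delta>0$. There are $\eps_0,C>0$ such that, if $0<\eps\le\eps_0$, $\mu\ge\mcr$ and
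\begin{equation}\label{eq:size}
\log v\ge(1+\delta)J(\mu)/\eps+C\log(1/\eps),
\end{equation}
then there is a stable star with $v$ inverters, spread $\eps$ and $\mu_v\ge\mu$. Two of its branches alone form a microgrid with $\mu_2\ge\mu$.
\end{theorem}

The idea is to place the infinite-bus modes of the branches around a long thin rectangle in the $w$-plane, most of which is unstable. The ratings are then chosen so that the critical modes of the interconnection all meet at one stable point inside it.

\subsection{Choice of the branches}

In this section, $h=(1-3\delta)\eps$. The next lemma is proved in Appendix~\ref{app:branch}.

\begin{lemma}\label{lem:branch}
There is a smooth map $w\mapsto(a,b,\varrho)\in(0,\infty)^3$ on $\{\Re w\ge-3\eps,\ |\Im w|\le h\}$ such that $|\log(a/b)|\le\eps$ and $|\log(\varrho/\rho)|\le\eps$. With $p=\Xi(w)$, it satisfies $a=|p|(1+O(\eps))$, $\chi(\sigma(p);a,b,\varrho)=0$ and
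\begin{equation}\label{eq:chilow}
|\chi(\sigma(\xi);a,b,\varrho)|\ge c|\xi-p|(a+|\xi|),\qquad\xi\in U .
\end{equation}
\end{lemma}

Fix $x_1\ge0$, the rectangle $\mathcal R=\{-3\eps\le\Re w\le x_1,\ |\Im w|\le h\}$ and the point $w_0=-\eps$. Take $w_1,\dots,w_v\in\mathcal R$, with parameters $(a_i,b_i,\varrho_i)$ from Lemma~\ref{lem:branch}, and weights $\beta_i>0$ with $\sum\beta_i=1$. They define a star of spread $\eps$ by
\[
X_i=1/\beta_i,\qquad R_i=\varrho_i/\beta_i,\qquad m_i=a_i/\beta_i,\qquad n_i=b_i/(k\beta_i).
\]
Its matrices $A,B,P$ are the compressions of $\diag(a_i)$, $\diag(b_i)$, $\diag(\varrho_i)$ to $\mathcal H=(\sqrt{\beta_1},\dots,\sqrt{\beta_v})^\perp$. These compressions satisfy \eqref{eq:adm} even if some weights vanish, which we now allow. For $s=\sigma(\xi)$, put
\[
W_i=\begin{bmatrix}a_i+sg&d_1d_2(s+\varrho_i)\\ d_1d_2(s+\varrho_i)&b_i+kg\end{bmatrix},\qquad
\chi^{(i)}=\det W_i=\chi(s;a_i,b_i,\varrho_i).
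\]
Let $\Psi(\xi)=(d_1d_2)^{2(v-1)}\det W(\sigma(\xi))$. Jacobi's complementary minor identity gives
\begin{equation}\label{eq:D}
\Psi=D\prod_i\chi^{(i)},\qquad D=\det\Big(\sum_i\beta_iW_i^{-1}\Big).
\end{equation}
The $2\times2$ determinant is a quadratic form, preserved by taking adjugates. Polarizing it yields
\begin{equation}\label{eq:Psi}
\Psi=\sum_i\beta_i\prod_{n\ne i}\chi^{(n)}-\sum_{i<l}\beta_i\beta_lQ_{il}\prod_{n\ne i,l}\chi^{(n)},
\end{equation}
where $Q_{il}=\det(W_i-W_l)=(a_i-a_l)(b_i-b_l)+ksg^2(\varrho_i-\varrho_l)^2$.

Since $A\succeq(1-C\eps)\mcr I$, all $v-1$ eigenvalues of $H$ lie in $U$, at distance at least $c|\xi|$ from each $\xi\in\partial U$. Thus $H-\xi+tE$ is nonsingular on $\partial U$ and for large $|\xi|$, for all $t\in[0,1]$. By the argument principle, $\Psi$ has exactly $v-1$ zeros in $U$. They depend continuously on the points and weights.

\subsection{Assignment of the critical modes}

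\begin{lemma}\label{lem:assign}
For every $v\ge2$, there are distinct points $w_i\in\partial\mathcal R$, with $w_1=x_1+jh$, and positive weights for which all $v-1$ zeros of $\Psi$ in $U$ equal $\Xi(w_0)$.
\end{lemma}

\begin{proof}
Let $\zeta_i$ be the point of $\partial\mathcal R-w_0$ with argument $\alpha_i$, and fix $\alpha_1=\arg(x_1+jh-w_0)$. The conditions
\[
\alpha_1\le\alpha_2\le\dots\le\alpha_v\le\alpha_1+2\pi,\qquad\beta_i\ge0,\qquad\textstyle\sum\beta_i=1
\]
define a convex polytope $\mathcal K$ of dimension $2v-2$. For $0<t\le1$, use the points $w_i=w_0+t\zeta_i\in\mathcal R$. Let $Y_t(\zeta)$ be the monic polynomial of degree $v-1$ whose roots are the zeros of $\Psi$ in the coordinate $\zeta=(w-w_0)/t$. Its coefficients give a continuous map $\mathcal K\to\mathbb C^{v-1}$. We show that this map has nonzero Brouwer degree at $\zeta^{v-1}$. The case $t=1$ is then the lemma.

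On $\partial\mathcal K$, either $\beta_i=0$ for some $i$, or $w_i=w_l$ and $Q_{il}=0$ for some $i\ne l$. In both cases, every term of \eqref{eq:Psi} vanishes at $\Xi(w_i)$. Hence $Y_t$ has the root $\zeta_i\ne0$, and $Y_t\ne\zeta^{v-1}$.

As $t\to0$, we have $\chi^{(i)}=c_*t(\zeta-\zeta_i)+o(t)$, where $c_*\ne0$ by \eqref{eq:chilow}. Also $Q_{il}=O(t^2)$. Therefore $(c_*t)^{1-v}\Psi$ tends to
\[
Y_0(\zeta)=\sum_i\beta_i\prod_{n\ne i}(\zeta-\zeta_n),
\]
uniformly on $\mathcal K$ and locally uniformly in $\zeta$. This polynomial is monic of degree $v-1$, so Hurwitz's theorem gives $Y_t\to Y_0$. Next, move the $\zeta_i$ in $Y_0$ radially to the unit circle. Throughout both homotopies, the polynomial has a nonzero root on $\partial\mathcal K$. It remains to compute the degree for $\zeta_i=e^{j\alpha_i}$.

Expand $Y_0/\prod(\zeta-\zeta_i)=\sum\beta_i/(\zeta-\zeta_i)$ at zero. The $v-1$ lower coefficients of $Y_0$ are an invertible triangular transform of the moments $\sum_i\beta_i\zeta_i^{-n}$, $1\le n\le v-1$. If these moments vanish, so do their conjugates, and the sum equals $\zeta^{-1}+O(\zeta^{-v-1})$ at infinity. Then $\prod(\zeta-\zeta_i)=\zeta^v-\zeta_1^v$. Thus the only solution of $Y_0=\zeta^{v-1}$ is the regular polygon with equal weights.

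At this solution, a vector in the kernel of the Jacobian has $\dot\alpha_1=0$ and satisfies
\[
\sum_i\big[\dot\beta_i\phi(\alpha_i)+\beta_i\dot\alpha_i\phi'(\alpha_i)\big]=0
\]
for every trigonometric polynomial $\phi$ of degree at most $v-1$. These polynomials form a space of dimension $2v-1$, and a nonzero one has at most $2v-2$ zeros, with multiplicity. So the $v$ values $\phi(\alpha_i)$ and the $v-1$ derivatives $\phi'(\alpha_i)$, $i\ge2$, can be prescribed freely. The kernel is trivial, and the degree is $\pm1$.
\end{proof}

For small $v$, all the points except $w_1$ may lie near $w_0$. For large $v$, they must spread along the rectangle.

\begin{lemma}\label{lem:reach}
Let $h'=(1-\delta)h$. If no point of Lemma~\ref{lem:assign} lies on the open right edge of $\mathcal R$, then
\begin{equation}\label{eq:reach}
\log v\le\frac{\pi x_1}{2h'}+C\log\frac{2+x_1}{\eps}.
\end{equation}
\end{lemma}

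\begin{proof}
Every $w_i$ is at distance at least $\delta h$ from
\[
\Omega=\{\Re w>-2\eps,\ |\Im w|<h'\}\cup\{w\in\Phi(U):\Re w>x_1+\eps\}.
\]
By \eqref{eq:lip} and \eqref{eq:chilow}, $\|W_i^{-1}\|=\|W_i\|/|\chi^{(i)}|\le C/\eps$ on $\Omega$. Hence $|D|<C/\eps^2$. The only zero of $D$ is at $w_0$, and it has order $v-1$. So $\psi=\log[C/(\eps^2|D|)]$ is positive and harmonic in $\Omega\setminus\{w_0\}$.

In the half-strip, $\psi$ dominates $v-1$ times the Green function with pole $w_0$. The map $\zeta=\sinh[\pi(w+2\eps)/(2h')]$ takes the half-strip to the right half-plane, and takes $w_0$ to some $\zeta_0\ge1$. At $w=x_1+2\eps$, this gives
\begin{equation}\label{eq:green}
\psi(x_1+2\eps)\ge(v-1)\log\frac{\zeta+\zeta_0}{\zeta-\zeta_0}\ge cv\,e^{-\pi x_1/(2h')}.
\end{equation}

Now let $\xi_*=C_2\Xi(x_1)$ and $x_*=\Phi(\xi_*)$, with $C_2$ a large constant. Then $x_1+2\eps\le x_*\le C(1+x_1)$. At $\xi_*$, the matrix $G$ of \eqref{eq:G} has $|\det G|\asymp\xi_*^2$ and $\|G^{-1}\|=O(1/\xi_*)$. Hence $W_i=-G[I+O(1/C_2+\eps)]$ for all $i$. By \eqref{eq:D}, $|D|\ge c/\xi_*^2$, so $\psi(x_*)\le C\log[(2+x_1)/\eps]$.

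For real $x\ge x_1+2\eps$, the disc of radius $c(x-x_1)$ about $x$ lies in $\Omega\setminus\{w_0\}$, by \eqref{eq:koebe}. Harnack's inequality gives $|(\log\psi)'(x)|\le C/(x-x_1)$. Integrating up to $x_*$ yields $\psi(x_1+2\eps)\le[(2+x_1)/\eps]^C$. Together with \eqref{eq:green}, this proves \eqref{eq:reach}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
Take $x_1=\Phi((1+C\eps)\mu)$, with $C$ so large that $a\ge\mu$ on the right edge of $\mathcal R$. Consider the star of Lemma~\ref{lem:assign}. Its only eigenvalue in $\sigma(U)$ is $\sigma(\Xi(w_0))$. This has negative real part, because $0<\Xi(w_0)<\mcr$. By Lemmas~\ref{lem:zero} and~\ref{lem:red}(3) and conjugate symmetry, the star is stable.

By \eqref{eq:lip} and \eqref{eq:PhiJ}, $\frac\pi2x_1\le(1+\delta+C\eps)J(\mu)+C\eps$. Also $C\log(2+x_1)\le C+\delta x_1/\eps$ for small $\eps$. Thus \eqref{eq:size}, with an absolute multiple of $\delta$ in place of $\delta$, rules out \eqref{eq:reach}. So a second point besides $w_1$ lies on the right edge, and two branches have $a_i\ge\mu$. A vector of $\mathcal H$ supported on these two branches has Rayleigh quotient at least $\mu$ for $A$. This proves both eigenvalue claims.
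\end{proof}

\subsection{Extent of the true stability region}

Let $v_{\min}(\mu,\eps)$ be the least number of inverters in a stable microgrid of spread $\eps$ with $\mu_v\ge\mu$. Let $\mu^*(v,\eps)$ be the supremum of $\mu_v$ over stable microgrids with $v$ inverters and spread $\eps$.

\begin{corollary}\label{cor:main}
Let $(T,\rho,k)$ be regular.
\begin{enumerate}
\item For every $\mu>\mcr$,
\[
\lim_{\eps\to0}\eps\log v_{\min}(\mu,\eps)=\frac\pi2\int_{\mcr}^\mu\frac{d\xi}{|\Im c_1(\xi)|+|\Im c_2(\xi)|}.
\]
\item For every $\eps>0$, there are $c_\eps,C_\eps>0$ such that $c_\eps\log^5v\le\mu^*(v,\eps)\le C_\eps\log^5v$ for all large $v$.
\item For every $\eps>0$ and every $\mu$, there is an unstable two-inverter star with $\mu_2\ge\mu$ that becomes stable when further branches are connected. The original settings are unchanged, and the whole microgrid has spread $\eps$.
\end{enumerate}
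\end{corollary}
\begin{proof}
Theorems~\ref{thm:outer} and~\ref{thm:star} give 1). The upper bound in 2) is Theorem~\ref{thm:any}. The lower bound follows from Theorem~\ref{thm:star}, with spread $\min\{\eps,\eps_0\}$, and \eqref{eq:Jasym}. For 3), increase $\mu$ until Theorem~\ref{thm:any} makes the two branches of Theorem~\ref{thm:star} unstable on their own.
\end{proof}

It is shown in \cite{clusters,source} that adding a line can only increase the $\mu_i$. For uniform parameters, an unstable cluster therefore cannot be cured by adding connections. Part 3) shows that this conclusion fails for every positive spread. Such a cure is fragile, however. By Theorem~\ref{thm:outer}(3), for fixed $\mu>\mcr$ its peak gain grows at least doubly exponentially in $1/\eps$.

\section{Validation for Standard Parameters}\label{sec:example}

The study \cite{source} uses $T=10$, $R/X\in[0.4,2.5]$ and $m/n\in[0.3,5]$. We check that $(T,\rho,k)=(10,1,1)$ is regular. Here
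\[
\chi_\mu=100s^5+220s^4+241s^3+(42+10\mu)s^2+(2+11\mu)s+\mu+\mu^2 .
\]

For (R1), $s=j\sqrt u$ with $u>0$ is a root if and only if
\begin{equation}\label{eq:cross}
100u^2-241u+2+11\mu=0,\qquad220u^2-(42+10\mu)u+\mu+\mu^2=0 .
\end{equation}
The first equation forces $\mu<14$. Eliminating $u^2$ turns the system into
\[
u=u(\mu):=\frac{4.4+23.2\mu-\mu^2}{488.2-10\mu},\qquad \ell(\mu):=241u(\mu)-100u(\mu)^2-2-11\mu=0 .
\]
On $[0,14]$, the function $u(\mu)$ is concave and lies in $(0,0.4)$, so $\ell$ is concave. Since $\ell(0)>0>\ell(14)$, it has exactly one zero, and this zero is simple. It is $\mcr\approx1.157$. A double imaginary root would make $u=1.205$ a double root of the first equation, which $u<0.4$ excludes. If the real part of the root had zero derivative at $\mcr$, both equations \eqref{eq:cross} would hold up to $O((\mu-\mcr)^2)$ with $u=(\Im s(\mu))^2$. This would give $\ell'(\mcr)=0$, a contradiction.

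For (R2), put $\hat a=\mu+sg$ and $\hat b=\mu+g$ at $s=\sigma(\mu)$. Then $\hat a\hat b=-sg^2z^2\ne0$, and
\[
c_1=\frac\mu2\cdot\frac{\hat b-\hat a}{\hat a+\hat b},\qquad c_2=-\frac{2\hat a\hat b}{z(\hat a+\hat b)} .
\]
If both are real, so are $t=\hat a/\hat b$ and $\hat b/z$. As $s$ is nonreal, $\hat b=10z$ and $\mu=9$. It follows that
\[
s^2+(0.1-t)s+0.9-t=0,\qquad s(s+0.1)^2+t=0 .
\]
The quadratic must divide the cubic, with quotient $s+0.1+t$. This requires $t^2+t=0.9$ and $t^2+0.2t=0.09$, which are incompatible.

For orientation, $\eta(\mcr)\approx0.31$. Thus $J(\mu)\approx5(\mu-\mcr)$ near the threshold, while $J(\mu)\approx21\mu^{1/5}$ for very large $\mu$.

The range of \cite{source} contains the class of spread $\log2.5$ and is contained in the class of spread $\log5$. Also, $\max_im_i\mathcal B_{ii}\le\mu_v\le2\max_im_i\mathcal B_{ii}$. Within this range, the true stability region of every network therefore lies inside a $C\log^5v$-fold dilation of the closed-form region $m_i\le0.826/(2\mathcal B_{ii})$ proposed in \cite{source}. By Corollary~\ref{cor:main}(2), no factor of smaller order works for all networks.

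\section{Conclusion}

For the unloaded linearized droop model with a common filter and regular nominal parameters, the generalized Laplacian also limits the stability region from the outside. The gap between the threshold and the true boundary is at most of order $\log^5v$, and stars attain this order. For small spread, the number of inverters needed to reach a given Laplacian eigenvalue has the exact exponential rate \eqref{eq:J}. Under a bound on the peak gain, the gap does not grow with the size of the network.

The extremal stars are obtained by a degree argument, with no restriction on their ratings, and are not proposed as designs. The constants $C$ and $\eps_0$ have not been evaluated, so the outer bounds are not yet numerical tuning rules. Loaded operating points and unequal filters are not covered.

\appendices

\section{The Two-bus Root Locus}\label{app:locus}

\begin{proof}[Proof of Lemma~\ref{lem:locus}]
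With $\mu=t^{-5}$ and $s=q/t^2$,
\begin{equation}\label{eq:scaled}
t^{10}\chi_\mu(s)=[1+tq(t^2+Tq)][1+kt^3(t^2+Tq)]+kq(t^2+Tq)^2(q+\rho t^2)^2 .
\end{equation}
At $t=0$, this is $1+kT^2q^5$. Its roots are simple, with arguments $\pm\pi/5$, $\pm3\pi/5$ and $\pi$. Hence $q(t)=t^2\sigma(t^{-5})$ is analytic and nonzero near the compact interval $\mathcal I=[0,\mcr^{-1/5}]$, with $q(0)=(kT^2)^{-1/5}e^{j\pi/5}$. On $\mathcal I$ we have $0<\arg q\le\pi/2$. So, for small $\vartheta$, $\sigma$ extends to $U$ with values in the upper half-plane.

As a polynomial in $\mu$, $\chi_\mu(\sigma(\xi))$ is monic and quadratic, with roots $\xi$ and $\tilde\xi$. For real $\xi\ge\mcr$, we have $\Im[g(s+k)]>0$, so $\tilde\xi$ is nonreal. Therefore $\sigma$ is injective on $[\mcr,\infty)$. Moreover, $\partial_\mu\chi_\mu=\xi-\tilde\xi\ne0$ at $\mu=\xi$, so $\sigma'\ne0$. The function $\sigma^{-1/2}=tq(t)^{-1/2}$ is thus injective on $\mathcal I$, with nonzero derivative, and hence univalent near $\mathcal I$. For $\xi\in U$, its argument lies in $(-\pi/2,0)$. So $\sigma$ is univalent on $U$.

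The ratio $\tilde\xi/\xi=-1-t(t^2+Tq)(q+kt^2)$ equals $-1$ at $t=0$ and is nonreal elsewhere on $\mathcal I$. Near $\mathcal I$, it stays in a compact subset of $\mathbb C\setminus[0,\infty)$. This proves 2). Substitution in \eqref{eq:c} shows that $t^4c_1$ and $t^4c_2$ are analytic near $\mathcal I$, with values $-Tq(0)^2/4$ and $0$ at $t=0$. This completes 1) and 4).

Suppose that 3) fails along a sequence $(s_n,\mu_n)$. If $s_n$ has a bounded subsequence, then $\mu_n$ is bounded along it. A limit point of $s_n$ is then a nonzero root of some $\chi_\mu$ in the closed first quadrant. It lies in the open set $\sigma(U)$, a contradiction. If $s_n\to\infty$, then
\[
\chi_{\mu_n}(s_n)=\mu_n^2+kT^2s_n^5+o\big((\mu_n+|s_n|^{5/2})^2\big),
\]
which forces $s_n\mu_n^{-2/5}\to q(0)$. Inverting $tq(t)^{-1/2}$ near zero gives $s_n=\sigma(\xi_n)$ with $\xi_n/\mu_n\to1$. Then $\xi_n\in U$ for large $n$, again a contradiction.
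\end{proof}

\section{Displacement of Modes Along a Strip}\label{app:strip}

\begin{proof}[Proof of Lemma~\ref{lem:strip}]
Constants may depend on $C_0$, but not on $L$ until it is fixed. Suppose that $H$ has $r$ eigenvalues $\lambda_i\ge\Xi(x_2)$, where $x_2\ge x_0$. At a zero of $\det F$ of order $n$, the local Smith form shows that analyticity of $F^{-1}u$ imposes at most $n$ linear conditions on $u$. So the span of $r$ corresponding orthonormal eigenvectors contains a unit vector $u$, with coordinates $u_i$, such that
\[
\varphi(w)=h\,\Xi'(w)\,u^*F(\Xi(w))^{-1}u
\]
is analytic on $\Sigma$. By \eqref{eq:hyp}, $|\varphi|\le C$ for $|\Im w|\ge h$, and $\varphi\to0$ at infinity.

\emph{Step 1: $\log|\varphi|\le C\nu$ on the segment $\Re w=x_0$, $|\Im w|\le h$.} Only the choice $\nu=v$ needs proof. Put $w_*=x_0+jh$ and $\xi_*=\Xi(w_*)$. The disc $|w-w_*|\le4h$ lies in $\Sigma$. On it, $|\xi|\le C|\xi_*|$ by \eqref{eq:lip}, so $\|F(\xi)-F(\xi_*)\|\le Ch|\xi_*|^{4/5}$. Hence $Z(w)=F(\xi_*)^{-1}F(\xi)$ satisfies $\|Z\|\le C$ and $Z(w_*)=I$. The norm of the adjugate of $Z$ is a product of fewer than $v$ singular values. Therefore
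\[
|\det Z|\le C^v,\qquad|\varphi\det Z|\le C^v,\qquad\log^+|\varphi|\le v\log C-\log|\det Z| .
\]
By Jensen's formula, $\log|\det Z|$ has a nonnegative mean on the boundary circle. So $\log^+|\varphi|$ has mean at most $v\log C$. It is subharmonic, and the Poisson formula bounds it by $3v\log C$ on $|w-w_*|\le2h$. This disc contains the segment.

\emph{Step 2: $|\varphi|\le C$ on the part of $\Sigma$ where $\Re w=x_1:=x_0+\frac{2h}\pi\log\nu$.} In the half-strip $\Re w>x_0$, $|\Im w|<h$, the left end has harmonic measure at most $\frac4\pi e^{-\pi(x-x_0)/(2h)}$. The maximum principle gives
\[
\log|\varphi|\le C+C\nu e^{-\pi(x-x_0)/(2h)},
\]
and the claim follows.

\emph{Step 3: $x_2\le x_1+Ch$.} We may assume $x_2\ge x_1+h$. Put $R_0=(H-\xi)^{-1}$ and $\varphi_0=h\,\Xi'u^*R_0u$. The poles of $\varphi_0$ are the points $\Phi(\lambda_i)$, and $\lambda_i$ contributes the residue $-h|u_i|^2$. By \eqref{eq:lip}, $|\varphi_0|\le C$ on $\Re w=x_1$. On the lines $|\Im w|=Lh$, use
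\[
F^{-1}-R_0=-R_0(E-EF^{-1}E)R_0 .
\]
The middle factor has norm at most $Ch|\xi|^{4/5}$, and $\|R_0^*u\|=\|R_0u\|$. With \eqref{eq:lip}, this gives
\[
|\varphi-\varphi_0|\le Ch^2\sum_i\frac{|u_i|^2}{|w-\Phi(\lambda_i)|^2}.
\]
The integral of the right-hand side along either line is at most $Ch/L$.

Let $\phi(w)=\exp(-e^{(x_2-w)/(Lh)})$. On $\Sigma$, we have $|\phi|\le\exp(-\frac12e^{(x_2-x)/(Lh)})$, while $\phi(\Phi(\lambda_i))\ge1/e$. Integrate $(\varphi-\varphi_0)\phi$ around $\Sigma\cap\{\Re w\ge x_1\}$, and divide by $h$. The residue theorem gives
\[
\frac{2\pi}e\le\frac CL+CL\exp\Big(-\tfrac12e^{(x_2-x_1)/(Lh)}\Big).
\]
Fix $L\ge5$ so that $C/L\le1$. The inequality then bounds $(x_2-x_1)/h$ by a constant.
\end{proof}

\section{Selection of Branch Parameters}\label{app:branch}

\begin{proof}[Proof of Lemma~\ref{lem:branch}]
Write $a=\mu e^{\kappa_1/2}$, $b=\mu e^{-\kappa_1/2}$ and $\varrho=\rho e^{\kappa_2}$. For the moment, allow complex $\mu\in U$ and small complex $\kappa=(\kappa_1,\kappa_2)$. At $s=\sigma(\xi)$, we have $\chi=(\mu-\tilde\xi)(\mu-\xi+E_1(\xi))$, where
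\[
E_1=\frac{\mu g\,[k(e^{\kappa_1/2}-1)+s(e^{-\kappa_1/2}-1)]+ksg^2[(s+\varrho)^2-z^2]}{\mu-\tilde\xi}.
\]
By Lemma~\ref{lem:locus}, $|E_1|\le C|\kappa||\xi|^{4/5}$ on $U_{2\vartheta}$. Cauchy's estimate gives $|E_1'|\le C|\kappa|\le1/2$ on the convex set $U_{3\vartheta/2}$. By the contraction principle on a disc about $\mu$, the factor $\mu-\xi+E_1$ has a zero $p$, analytic in $(\mu,\kappa)$, with
\begin{equation}\label{eq:p}
p=\mu+c_1(\mu)\kappa_1+c_2(\mu)\kappa_2+O(|\kappa|^2|\mu|^{4/5}).
\end{equation}
Moreover, $|\mu-\xi+E_1|\ge|\xi-p|/2$ on $U$. For real parameters with $|\kappa_l|\le\eps$, this gives \eqref{eq:chilow} and $a=|p|(1+O(\eps))$.

It remains to make $\Phi(p)$ equal to a prescribed $w$. By the Weierstrass theorem, there are real polynomials $f_1,f_2$ in $\mu^{-1/5}$ such that, at the real points of $U$,
\[
|f_l|\le1,\qquad f_1\Im c_1+f_2\Im c_2\ge(1-\delta)\eta .
\]
Introduce parameters $x,y$ by $\mu=\Xi(x)$ and $\kappa_l=yf_l$. By \eqref{eq:p},
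\[
\Theta(x,y):=\Phi(p)=x+y\gamma(x)+O(|y|^2),\qquad\gamma=\Phi'\cdot(f_1c_1+f_2c_2).
\]
Here $\gamma$ is bounded, and $\Im\gamma\ge(1-\delta)^2$ for real $x$. The expansion holds for complex $(x,y)$ within a fixed distance of $[0,\infty)\times\{0\}$. Cauchy's estimates therefore give $\partial_x\Theta=1+O(\eps)$ and $\partial_y\Theta=\gamma+O(\eps)$ for real $x\ge-C\eps$ and $|y|\le\eps$.

Given $w$, the equation $\Re\Theta=\Re w$ determines $x=x(y)$ for $y\in[-\eps,\eps]$, with $|x'(y)|\le C$. Along this curve, $\Im\Theta$ vanishes at $y=0$ and has slope at least $(1-\delta)^2-C\eps>1-3\delta$. It thus takes each value in $[-h,h]$ exactly once. The solution depends smoothly on $w$, by the implicit function theorem.
\end{proof}

\end{document}
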